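# Total Tardiness on a Single Machine with Few Product Types: An Efficient Approximation Scheme and Strong NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of total tardiness on one machine with $t$ product types and sequence-dependent setup times that obey the triangle inequality. For one type, Lawler gave a pseudo-polynomial algorithm and a fully polynomial approximation scheme. We determine what remains of these results for any constant number of types.

First, a $(1+\varepsilon)$-approximation for an instance $I$ with $n$ jobs can be computed in $f(t,\varepsilon)\cdot n^{O(t)}\cdot|I|^{O(1)}$ time. For fixed $t$, we also obtain an efficient approximation scheme for total weighted tardiness, provided that either the weights or the processing and setup times are polynomially bounded. Second, the unweighted problem is strongly NP-hard for two types. Thus, for every fixed $t\ge2$, total tardiness has an efficient approximation scheme but no fully polynomial one, unless P = NP. This answers the total tardiness part of a question of Balzereit et al.: unless P = NP, their $k^{t}\cdot|I|^{O(1)}$-time search of windows of $k$ jobs has no exact counterpart for this objective, even for unary input.

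## 1 Introduction

A plant that makes several kinds of products on one machine has to balance two concerns. Long runs of one product save setup time, but they keep the orders for all other products waiting. When not every order can be delivered on time, a production sequence is commonly judged by its *total tardiness*, the sum of all delays.

We study this objective in the model of Balzereit, Grüttemeier, Morawietz, Reinhardt, Windmann, and Wolf [5]. Every job has a processing time, a due date, and one of $t$ product types. A matrix specifies how long it takes to change between two types. In applications $t$ is often small: the injection molding machine that motivated [5] has eight types.

Balzereit et al. minimize the makespan under hard deadlines. They show that an improving rearrangement of $k$ consecutive jobs can be found in $k^{\min(k,t)}\cdot|I|^{O(1)}$ time, since the jobs of each type may be sorted by deadline. In half of their test instances, however, the deadlines cannot be met. Their heuristics then minimize total tardiness, for which this sorting rule fails. They close by asking whether similar results hold for total tardiness, with or without weights.

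Behind this lies a basic question: does a small number of types make tardiness tractable? The problem is NP-hard already for one type [11], so one can hope at most for pseudo-polynomial algorithms and approximation schemes. Approximation is delicate because the optimum may be zero, or tiny compared with a single setup. An algorithm may therefore be unable to afford even one superfluous setup.

**Related Work.** Without setups, Lawler gave a pseudo-polynomial algorithm [13] and a fully polynomial approximation scheme [14] for total tardiness. Baptiste and Jouglet [7] gave a pseudo-polynomial algorithm for a serial batching machine, which has setups but no types.

Weighted tardiness without setups is strongly NP-hard [13]. It has a polynomial-time $(4+\varepsilon)$-approximation [10] and a quasi-polynomial approximation scheme [2]. Armbruster, Rohwedder, and Wiese [4] gave a quasi-polynomial scheme that also handles release dates, for preemptive jobs with quasi-polynomially bounded processing times.

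With family setups, Monma and Potts [15] showed that one can decide in polynomial time whether all due dates can be met if $t$ is fixed. For unbounded $t$ this is NP-hard [8], even strongly [9], so no finite approximation ratio is possible unless P = NP. The literature on total tardiness with setups consists mostly of heuristics and enumerative methods; see the surveys [1, 16]. For fixed $t\ge2$ and unit weights, we know of no earlier constant-factor approximation, pseudo-polynomial algorithm, or strong NP-hardness proof.

**Our Contribution.** We settle the approximability of total tardiness for every constant number of types. In the following table, weights are one and the negative entries assume P ≠ NP.

| Number of types | Exact solution | Approximation |
|---|---|---|
| $t=1$ | pseudo-polynomial [13] | FPTAS [14] |
| fixed $t\ge2$ | **strongly NP-hard** | **EPTAS, but no FPTAS** |
| unbounded | strongly NP-hard [9] | no finite ratio [8] |

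Our scheme works for every setup matrix that obeys the triangle inequality. It handles weights of sum $W$ in $f(t,\varepsilon)\cdot W^{O(t)}\cdot|I|^{O(1)}$ time (Theorem 7). Arbitrary weights are allowed if the processing and setup times are polynomially bounded. With $W^{O(t^2)}$ in place of $W^{O(t)}$, the scheme also obeys a given makespan bound exactly (Theorem 8).

We use the covering view of Bansal and Pruhs [6] and Lawler's scaling [14]. From work on weighted flow time [17, 3] we take a randomly shifted and scaled grid in which every cell pays in full for the jobs it delays. What we add is a way to optimize the setups along with the covering. A *calendar* records when the machine works on which type, without naming jobs, and our dynamic program builds the calendar while it chooses the tardy jobs.

For the hardness result (Theorem 10), we show that the postponed jobs of a type can be forced to behave like a stack. Two types give two stacks, which suffice to check a solution of an NP-hard problem.

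## 2 Preliminaries

For integers $a$ and $b$, we write $[a,b]$ for the set of integers from $a$ to $b$. Let $\mathcal T$ be a set of $t$ *types*.

**Definition 1.** A *job* $j$ has a processing time $p_j\in\mathbb N_0$, a due date $d_j\in\mathbb N_0$, an integer weight $w_j\ge1$, and a type $\tau_j\in\mathcal T$. A *setup mapping* is a function $\ell\colon\mathcal T\times\mathcal T\to\mathbb N_0$ with $\ell(a,a)=0$ and $\ell(a,c)\le\ell(a,b)+\ell(b,c)$ for all types $a,b,c$.

**Definition 2.** A *schedule* of a job set $J$ is a permutation of $J$. Its first job starts at time $0$. If $j$ directly follows $i$, then the completion time of $j$ is $C_j=C_i+\ell(\tau_i,\tau_j)+p_j$. The *tardiness* of $j$ is $T_j=\max(0,C_j-d_j)$, and the *makespan* is $\max_jC_j$.

> **Weighted Total Tardiness (WTT)**
> **Input:** A set $J$ of $n$ jobs and a setup mapping $\ell$.
> **Task:** Find a schedule that minimizes $\sum_j w_jT_j$.

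In three-field notation, this is $1\mid \mathrm{ST}_{\mathrm{sd,f}}\mid\sum w_jT_j$. We write TT for the case of unit weights and OPT for the optimal value. For $Q\subseteq J$, let $p(Q)$ and $w(Q)$ be its total processing time and weight, and let $W:=w(J)\ge n$. The set $J_\tau$ contains the jobs of type $\tau$, and $|I|$ is the binary encoding length of the instance.

An *EPTAS* computes a $(1+\varepsilon)$-approximation in $f(\varepsilon)\cdot|I|^{O(1)}$ time. It is an *FPTAS* if $f$ is polynomial in $1/\varepsilon$. Throughout, $f$ denotes a computable function that may change between statements.

We need the following known result on hard deadlines.

**Proposition 1** ([15], see also [5]). *Suppose that every job $j$ is given a deadline $D_j$.*

a) *In $(n+1)^t\cdot|I|^{O(1)}$ time, one can find a schedule that meets all deadlines or decide that there is none.*

b) *Let $\prec$ be a linear order on $J$ such that $i\prec j$ implies $D_i\le D_j$. A schedule that meets the deadlines can be turned into one that also processes each type in the order $\prec$.*

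We recall the argument for b), as we need a specific way of breaking ties. Consider the jobs $j$ in decreasing order of $\prec$. If some $i\prec j$ of the same type is scheduled after $j$, move $j$ directly behind the last such $i$. By the triangle inequality no other job is delayed, and $j$ completes no later than $i$ did before. These moves do not increase the total setup time under any setup mapping.

## 3 An Approximation Scheme for Few Types

We proceed in four steps. First, we round the input and restate the problem in terms of calendars. Second, we distribute the choice of tardy jobs over the cells of a grid and show that each cell needs only few options. Third, we give a dynamic program for a single large cell. Fourth, we connect the large cells.

Let $0<\varepsilon\le1$ and $K:=\lceil50/\varepsilon\rceil$. Fix an optimal schedule $\pi^*$.

**Rounding the Input.** By binary search and Proposition 1, we compute the smallest possible maximum tardiness $T^*$. If $T^*=0$, we have found an optimal schedule. Otherwise, $T^*\le\mathrm{OPT}\le WT^*$. We set $g:=T^*/(3nWK)$ and
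$$p'_j:=\lfloor p_j/g\rfloor+1,\qquad \ell'(a,b):=\lceil\ell(a,b)/g\rceil,\qquad d'_j:=\lceil d_j/g\rceil+2n.$$
Then $\ell'$ is a setup mapping. Every schedule satisfies $C_j/g\le C'_j\le C_j/g+2n$, and hence $gT'_j\le T_j$. The value $\Phi$ of $\pi^*$ in the rounded instance therefore satisfies
$$\Phi\le \mathrm{OPT}/g\le Z:=3nW^2K.$$

Conversely, suppose that deadlines $D_j\ge d'_j$ can be met in the rounded instance. Then the deadlines $\lfloor gD_j\rfloor$ can be met in the original instance. Since $gd'_j\le d_j+3ng$, Proposition 1 yields a schedule with
$$T_j\le g\,(D_j-d'_j)+3ng\qquad\text{for all } j.\tag{1}$$
From now on, we work with the rounded instance and drop the primes. All processing times are now positive, and no job has tardiness above $Z$ in $\pi^*$. The times themselves may still be exponentially large.

**Calendars and Deadlines.** A *deadline vector* $D$ assigns an integer $D_j\ge d_j$ to each job. Its cost is $\operatorname{cost}(D):=\sum_jw_j(D_j-d_j)$. Job $j$ is *open* at time $u$ if $d_j\le u<D_j$. We look for a cheap deadline vector together with a calendar that certifies that it can be met.

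**Definition 3.** A *configuration* is a triple $(x,a,s)$. Here $x\in\mathbb N_0^{\mathcal T}$ is the work done on each type, $a$ is the current type, and $s\in\mathbb N_0$ is the remaining setup time. There are two operations:

- A *switch* to type $b$ is allowed if $s=0$ and yields $(x,b,\ell(a,b))$.
- A *tick* decreases $s$ by one if $s>0$. Otherwise, it increases $x_a$ by one.

A *step* is a finite sequence of operations with exactly one tick. A *calendar* is a sequence of configurations $c(0),c(1),\dots$ in which $c(0)$ has $x=0$ and each $c(u+1)$ results from $c(u)$ by a step. We write $x(u)$ for the work vector of $c(u)$.

A configuration $(x,a,s)$ *dominates* $(x',a',s')$ if $a=a'$, $x\ge x'$, and $s\le s'$. Any operation that is allowed for the dominated configuration is allowed for the dominating one, and applying it to both preserves domination.

Let $\operatorname{due}_\tau(u):=p(\{j\in J_\tau: d_j\le u\})$. A calendar and a deadline vector are *consistent at time $u$* if
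$$x_\tau(u)+p(\{j\in J_\tau: j\text{ is open at }u\})\ \ge\ \operatorname{due}_\tau(u)\qquad\text{for all }\tau\in\mathcal T.$$
Equivalently, $x_\tau(u)\ge p(\{j\in J_\tau:D_j\le u\})$. Increasing deadlines preserves consistency. Moreover, the componentwise maximum of several deadline vectors costs at most the sum of their costs.

**Proposition 2.** *If a calendar is consistent with $D$ at all times, then some schedule meets all deadlines $D_j$.*

*Proof.* Sort each set $J_\tau$ by deadline. For $j\in J_\tau$, let $F_j$ be the first time at which $x_\tau$ reaches the total processing time of $j$ and its predecessors. Consistency at time $D_j$ gives $F_j\le D_j$. Since processing times are positive, the tick that ends at $F_j$ works on type $\tau_j$, and the values $F_j$ are distinct.

Schedule the jobs by increasing $F_j$. By time $F_j$, the calendar has spent at least $p(\{i:F_i\le F_j\})$ ticks on work. If $i'$ directly follows $i$ in the schedule, then the calendar spends at least $\ell(\tau_i,\tau_{i'})$ ticks on setups between $F_i$ and $F_{i'}$, by the triangle inequality. Hence $C_j\le F_j$. ∎

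The work vector can take exponentially many values. We next show that few values suffice for the types that are not being worked on.

Order $J_\tau$ by due date, breaking ties by index. Let $R_\tau$ contain all nonnegative numbers $P-p-z$, where $P$ is the processing time of a possibly empty prefix of this order, $p$ is zero or the processing time of a job, and $z\in[0,Z]$. Thus $|R_\tau|\le(n+1)^2(Z+1)$. A configuration $(x,a,s)$ is *reduced* if $x_\tau\in R_\tau$ for all $\tau\ne a$, and also for $\tau=a$ in case $s>0$.

Let $D^*_j$ be the maximum of $d_j$ and the completion time of $j$ in $\pi^*$. Then $\operatorname{cost}(D^*)=\Phi$ and $D^*_j\le d_j+Z$.

**Proposition 3.** *There is a calendar $c^*$ of reduced configurations that is consistent with $D^*$ at all times. Its work vectors satisfy $x^*_\tau(u)+Z\ge\operatorname{due}_\tau(u)$ for all $\tau$ and $u$.*

*Proof.* Let $\prec$ order the jobs lexicographically by $(D^*_j,d_j,j)$, and apply Proposition 1 b) to $\pi^*$. Let $c^*$ execute the resulting schedule and then keep ticking. This calendar is consistent with $D^*$. All jobs due by time $u$ are complete by time $u+Z$, so $\operatorname{due}_\tau(u)\le x^*_\tau(u+Z)\le x^*_\tau(u)+Z$.

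If $\tau\ne a$ or $s>0$, then no job of type $\tau$ is partially processed. Hence $x^*_\tau=p(F)$ for a $\prec$-prefix $F$ of $J_\tau$. As $0\in R_\tau$, we may assume $F\neq\emptyset$. Let $j$ be the last job of $F$ in the due date order. Let $Q$ contain the jobs of $J_\tau\setminus F$ that precede $j$ in that order, so that $F\cup Q$ is a prefix of it.

Each $i\in Q$ satisfies $j\prec i$, and thus $D^*_i>D^*_j\ge d_j\ge d_i$. So $i$ is tardy in $\pi^*$ and completes there at time $D^*_i\in[d_j+1,d_j+Z]$. Apart from the one that $\pi^*$ completes first, the jobs of $Q$ therefore have total processing time at most $Z$. Consequently, $p(F)=p(F\cup Q)-p(Q)\in R_\tau$. ∎

**Cells and Plans.** Intuitively, long cells of a grid will be responsible for jobs that have been open for a long time, and short cells for jobs that became due recently. Each cell chooses its own deadlines and pays for them in full. In this way, a cell never needs to know which jobs another cell has chosen.

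Let $m:=K^2$ and $B:=K^m$. For $r\in[1,m]$, set $\lambda_0:=1$ and $\lambda_i:=K^{r+(i-1)m}$ for $i\ge1$. Let $h\ge1$ be the smallest index with $\lambda_h\ge Z$. Then $\lambda_h\le BZ$.

For $\rho\in[0,\lambda_h-1]$ and $i\in[0,h]$, a *cell of level $i$* is a set $A=[\operatorname{start}(A),\operatorname{end}(A)-1]$ of $\lambda_i$ integers with $\operatorname{start}(A)\equiv-\rho\pmod{\lambda_i}$. Cells of level $h$ are *top cells*. A cell of level $i\geq1$ consists of at most $B$ cells of level $i-1$, its *children*. We let time begin at $-\rho$ with a configuration $(0,a,\rho)$, so that no work is done before time $0$, and we extend $c^*$ accordingly.

Define $\varphi(A):=\operatorname{start}(A)-K\lambda_i$ for a cell of level $i\ge1$, and $\varphi(\{u\}):=u+1$ for a cell of level $0$. For a child $A'$ of $A$, let
$$J(A,A'):=\{j\in J:\ \varphi(A)\le d_j<\varphi(A')\}.$$
All these jobs have $d_j\le\operatorname{start}(A')$. If $A_h\supset\dots\supset A_0=\{u\}$ are the cells containing $u$, then the sets $J(A_i,A_{i-1})$ partition the jobs with $\varphi(A_h)\le d_j\le u$.

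**Definition 4.** A *plan* for a cell $A$ of positive level is a deadline vector $E$ such that every job has either $E_j=d_j$, or $E_j=\operatorname{end}(A')$ for a child $A'$ with $j\in J(A,A')$. In the latter case, the plan *uses* $j$. The *supply* of $E$ to a child $A'$ is the vector with entries
$$\operatorname{sup}_\tau(E,A'):=p(\{j\in J_\tau\cap J(A,A'):\ E_j\ge\operatorname{end}(A')\}).$$

The jobs counted in this supply are open throughout $A'$.

We derive a plan $E^A$ for every cell $A$ of positive level from $D^*$. Set $E^A_j:=\operatorname{end}(A')$ for the last child $A'$ with $j\in J(A,A')$ and $\operatorname{start}(A')<D^*_j$. If there is no such child, set $E^A_j:=d_j$. A job that is open at time $u$ under $D^*$ satisfies $\varphi(A_h)\le u-Z<d_j\le u$. It thus lies in one of the sets $J(A_i,A_{i-1})$ and is counted in the corresponding supply. Hence
$$x^*(u)+\sum_{i=1}^h\operatorname{sup}(E^{A_i},A_{i-1})\ \ge\ \operatorname{due}(u).\tag{2}$$

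Several cells may pay for the same job. For a suitable grid, this wastes little.

**Proposition 4.** *There are $r$ and $\rho$ such that $\sum_A\operatorname{cost}(E^A)\le(1+22/K)\,\Phi$.*

*Proof.* Choose $r$ and then $\rho$ uniformly at random. Fix a job $j$ and let $T:=D^*_j-d_j$. If $T=0$, no plan uses $j$, so assume $T\ge1$. Let $y_i$ be the sum of $E^A_j-d_j$ over all cells $A$ of level $i$. It suffices to show that $\sum_i y_i$ has expectation at most $(1+22/K)T$.

Suppose that $E^A$ uses $j$, where $A$ has level $i$. The definitions give three facts.

1. The cell $A$ meets $[d_j,D^*_j-1]$, and $d_j-\lambda_i<\operatorname{start}(A)\le d_j+K\lambda_i$. So there are at most $K+1$ such cells on level $i$, and $y_i\le(K+1)^2\lambda_i$.
2. If $i\ge2$, then $T>K\lambda_{i-1}$, because some child $A'$ satisfies $d_j+K\lambda_{i-1}<\operatorname{start}(A')<D^*_j$.
3. We have $E^A_j-d_j\le(1+1/K)T$. Indeed, $E^A_j\le D^*_j$ for $i=1$, and $E^A_j<D^*_j+\lambda_{i-1}$ for $i\ge2$.

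Let $q\geq 1$ be the smallest level with $T\le K\lambda_q$. By Fact 2, $y_i=0$ for $i>q$. Call $j$ *critical* if $\lambda_i/K<T<K^3\lambda_i$ for some $i\ge1$. This requires $r$ to be congruent modulo $m$ to one of at most four integers, so it has probability at most $4/K^2$.

**Case 1: $j$ is not critical.** Then $T\le\lambda_q/K$, and $T\ge K^3\lambda_{q-1}$ if $q\ge2$. The levels below $q$, if any, contribute at most $2(K+1)^2\lambda_{q-1}\le3T/K$. The set $[d_j,D^*_j-1]$ meets at most two cells of level $q$, and it meets two with probability at most $1/K$ over the choice of $\rho$. The expected total is thus at most $(1+1/K)^2T+3T/K\le(1+6/K)T$.

**Case 2: $j$ is critical.** By Facts 1 and 3, levels $q$ and $q-1$ together contribute at most $2(K+1)(1+1/K)T\le3KT$. The lower levels, if any, contribute at most $2(K+1)^2\lambda_{q-2}\le\lambda_{q-1}<T$. The total is at most $4KT$.

Altogether, the expectation is at most $(1+6/K)T+(4/K^2)\cdot4KT=(1+22/K)T$. ∎

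All delays in one plan agree up to a factor that depends only on $K$. We can therefore treat heavy and light jobs as in approximation schemes for knapsack problems.

**Proposition 5.** *For every cell $A$ of positive level, one can compute a list $\mathcal L(A)$ of plans in $f(t,K)\cdot|I|^{O(1)}$ time such that the following holds. For every plan $E$ for $A$, some $E'\in\mathcal L(A)$ has $\operatorname{cost}(E')\le(1+2/K)\operatorname{cost}(E)$ and $\operatorname{sup}(E',A')\ge\operatorname{sup}(E,A')$ for all children $A'$.*

*Proof.* Let $\lambda$ be the length of the children. The set $[\varphi(A),\operatorname{end}(A)-1]$ consists of at most $(K+1)B$ cells of that length. A *group* consists of all jobs of one type whose due dates lie in one of these cells. There are at most $t(K+1)B$ groups, and each $J(A,A')$ is a union of groups.

For a group $\Gamma$, let $A'_1,\dots,A'_q$ be the children with $\Gamma\subseteq J(A,A'_k)$, from left to right. The sets $Q_k:=\{j\in\Gamma:E_j\ge\operatorname{end}(A'_k)\}$ form a chain $Q_1\supseteq\dots\supseteq Q_q$. Conversely, any choice of one such chain per group defines a plan. Its supplies are sums of the values $p(Q_k)$.

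Let $\alpha_k$ be $\operatorname{end}(A'_k)$ minus the first point of the cell of $\Gamma$, and let $\alpha_0:=0$. For $j\in\Gamma$ and $k\geq1$, we have
$$\lambda\le\operatorname{end}(A'_k)-d_j\le\alpha_k\le(1+1/K)(\operatorname{end}(A'_k)-d_j)\qquad\text{and}\qquad\alpha_k\le(K+1)B\lambda.$$
Here we use that $\alpha_k=\operatorname{end}(A'_k)-d_j$ if $\lambda=1$, and that $\operatorname{end}(A'_k)-d_j>K\lambda$ otherwise. Thus the number
$$\gamma(E):=\sum_\Gamma\sum_k(\alpha_k-\alpha_{k-1})\,w(Q_k)$$
lies between $\operatorname{cost}(E)$ and $(1+1/K)\operatorname{cost}(E)$.

We put the plan that uses no job on the list, so assume that $E$ uses a job. Let $\omega$ be the smallest power of two that is at least the total weight of the used jobs. Then $\operatorname{cost}(E)\ge\omega\lambda/2$.

Let $N:=6tK(K+1)^2B^2$. A job is *light* if $w_j\le\omega/N$. Within each group, sort the light jobs by non-increasing $p_j/w_j$. Divide the other jobs of weight at most $\omega$ into at most $N^2$ classes according to $\lceil w_jN^2/\omega\rceil$, and sort each class by non-increasing $p_j$. For $Q\subseteq\Gamma$ with $w(Q)\le\omega$, define $\widehat Q$ as follows.

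- From each class, take as many jobs as $Q$ does, but take the first ones.
- Round the weight of the light jobs of $Q$ up to a multiple of $\omega/N$. Take the shortest prefix of the light jobs that has at least this weight, or all light jobs if there is no such prefix.

We have $p(\widehat Q)\ge p(Q)$, since a prefix of the light jobs has at least the processing time of any set of light jobs that weighs no more. The set $Q$ contains at most $N$ jobs that are not light, so the first rule adds weight at most $\omega/N$. The second rule adds at most $2\omega/N$. Finally, the map $Q\mapsto\widehat Q$ preserves inclusions.

Replacing each $Q_k$ by $\widehat Q_k$ thus yields a plan $E'$ with at least the supplies of $E$, and
$$\operatorname{cost}(E')\le\gamma(E')\le\gamma(E)+t(K+1)^2B^2\lambda\cdot\frac{3\omega}N=\gamma(E)+\frac{\omega\lambda}{2K}\le\Big(1+\frac2K\Big)\operatorname{cost}(E).$$
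Given $\omega$, each set $\widehat Q_k$ is described by $N^2+1$ integers from $[0,N]$. We list all plans that arise from such descriptions, for all powers of two $\omega\le2W$. ∎

**Subroutine Inside a Top Cell.** A cell interacts with the rest of the solution only through its first and last configuration and through the supply of its ancestors. This leads to a dynamic program.

**Proposition 6.** *Given a top cell $A$ and a configuration $c$, one can compute a set of pairs $(c',z)$ in $f(t,K)\cdot Z^{O(t)}\cdot|I|^{O(1)}$ time such that:*

a) *For each pair, there is a sequence of steps from $c$ at time $\operatorname{start}(A)$ to $c'$ at time $\operatorname{end}(A)$. It is consistent at all times in $A$ with a deadline vector of cost at most $z$, which is also computed.*

b) *If $c$ dominates $c^*(\operatorname{start}(A))$, then there is a pair in which $c'$ dominates $c^*(\operatorname{end}(A))$ and $z\le(1+2/K)\sum_{A'\subseteq A}\operatorname{cost}(E^{A'})$.*

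*Proof.* Let $\mathcal C$ be the set of configurations that can be reached from $c$ with at most $\lambda_h$ ticks. Each entry of $x$ has at most $\lambda_h+1$ possible values. The remaining setup time is either its initial value or an entry of $\ell$, minus at most $\lambda_h$. Hence $|\mathcal C|\le t(t^2+1)(\lambda_h+1)^{t+1}$, and we can compute $\mathcal C$ by graph search.

The table has an entry $M[A',o,c_1,c_2]$ for each cell $A'\subseteq A$, each $o\in[0,Z]^{\mathcal T}$, and all $c_1,c_2\in\mathcal C$. The vector $o$ is the supply from the ancestors of $A'$, capped at $Z$.

For $A'=\{u\}$, the entry is $0$ if $c_2$ results from $c_1$ by one step and the work vector $x$ of $c_1$ satisfies $x+o\ge\operatorname{due}(u)$. Otherwise it is $\infty$. For a cell $A'$ with children $A'_1,\dots,A'_q$, we set
$$M[A',o,c_1,c_2]:=\min\Big(\operatorname{cost}(E)+\sum_{k=1}^qM\big[A'_k,\ \min(o+\operatorname{sup}(E,A'_k),Z),\ e_{k-1},\ e_k\big]\Big).$$
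The inner minimum is componentwise. The outer minimum ranges over all $E\in\mathcal L(A')$ and all $e_0,\dots,e_q\in\mathcal C$ with $e_0=c_1$ and $e_q=c_2$. For fixed $E$, this is a shortest path problem. As $A$ contains at most $2\lambda_h\le2BZ$ cells, the table can be filled in the stated time. We return all pairs $(c',M[A,0,c,c'])$ with a finite value.

For a), traceback gives a sequence of steps and one plan for each cell of positive level. Let $D$ be the componentwise maximum of these plans, which costs at most $z$. For every $u\in A$, the supplies along the cells containing $u$ count disjoint sets of jobs, all of which are open at $u$ under $D$. The test at the cell $\{u\}$ therefore implies consistency.

For b), apply the operations of $c^*$ to $c$. The resulting configurations dominate those of $c^*$. In each cell $A'$, choose the plan that Proposition 5 provides for $E^{A'}$. Consider the test for a type $\tau$ at a cell $\{u\}$. If $o_\tau=Z$, it succeeds by Proposition 3. Otherwise, $o_\tau$ is the full sum of the supplies, and the test succeeds by (2). ∎

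**The Approximation Scheme.** There may be exponentially many top cells, but only few of them are close to a due date. We pass over the others in large jumps.

**Theorem 7.** *A $(1+\varepsilon)$-approximation for WTT can be computed in $f(t,\varepsilon)\cdot W^{O(t)}\cdot|I|^{O(1)}$ time. In particular, TT has an EPTAS for every fixed number of types.*

*Proof.* We try all pairs $(r,\rho)$ and keep the best result. Call a top cell *busy* if it meets $[d_j,d_j+Z]$ for some job $j$. There are at most $2n$ busy cells. A maximal run of other top cells is a *quiet stretch*. The time axis from $-\rho$ on thus consists of at most $4n+1$ *segments*, each a busy cell or a quiet stretch. The last segment is an infinite quiet stretch.

The *key* of a reduced configuration $(x,a,s)$ is $(a,x)$ if $s>0$, and $(a,(x_\tau)_{\tau\ne a})$ if $s=0$. There are $f(t,K)\cdot W^{O(t)}$ keys. Two reduced configurations with the same key differ in at most one number, so one of them dominates the other. We call the dominating one *better*.

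We process the segments from left to right. At each boundary, we store pairs $(c,z)$ of a reduced configuration and a cost $z\in[0,2Z]$. For each key and each $z$, only the best configuration is kept. Initially, we store $((0,a,\rho),0)$ for all types $a$. A stored pair $(c,z)$ is extended over the next segment as follows.

**Case 1: The segment is a busy cell.** Apply Proposition 6 to $c$. For each returned pair $(c',z')$ and each key, take the best reduced configuration with this key that $c'$ dominates, if there is one. Offer it for storage with cost $z+z'$.

**Case 2: The segment is a quiet stretch that begins at time $u$.** Discard the pair unless the work vector of $c$ is at least $\operatorname{due}(u)$. As the stretch contains no due date, this test ensures consistency throughout it. The configuration $c^*(u)$ passes the test, since no job is open at $u$ under $D^*$.

Suppose that the stretch has finite length $\Delta$. For each key, we offer with cost $z$ the best reduced configuration $c'$ that is dominated by a configuration reachable from $c$ with $\Delta$ ticks. We find it by binary search on its one free number.

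To test a candidate $c'$, it suffices to try the sequence that only ticks and all sequences of the following form. Finish the current setup. Visit some distinct types, beginning with the current one, and do exactly the work on each that is missing for $c'$. Then switch to the type of $c'$ and tick until the time is used up. Indeed, from any successful sequence we may keep just the first completed setup to each type and the final switch. By the triangle inequality, this does not lengthen the setups. There are at most $(t+1)!$ sequences to try, and each can be evaluated arithmetically.

By induction over the segments, two statements hold at every boundary $u$.

- For each stored pair $(c,z)$, some calendar up to time $u$ ends in a configuration that dominates $c$ and is consistent at all earlier times with a deadline vector of cost at most $z$. This follows from Proposition 6 a), by taking componentwise maxima and using that operations preserve domination.
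- For the pair $(r,\rho)$ of Proposition 4, some stored configuration dominates $c^*(u)$ and has cost at most $1+2/K$ times the total cost of the plans $E^A$ of the cells before $u$. This follows from Proposition 6 b) and the fact that $c^*(u)$ is reduced.

The cost in the second statement is at most $(1+2/K)(1+22/K)\Phi\le(1+25/K)\Phi\le2Z$, so it stays within the stored range.

Among the pairs that pass the test of the last stretch, we take one of minimum cost. Traceback gives a deadline vector $D$ of cost at most $(1+25/K)\Phi$, and $D$ can be met by Proposition 2. By (1), we obtain a schedule whose value in the original instance is at most
$$(1+25/K)\,g\Phi+3ngW\le(1+25/K)\,\mathrm{OPT}+T^*/K\le(1+\varepsilon)\,\mathrm{OPT}.$$
There are at most $mBZ$ pairs $(r,\rho)$, and $Z\le3KW^3$. The running time follows. ∎

**Two Extensions.** The dependence on the weights can be traded for a dependence on the times. The scheme can also be combined with the makespan objective of [5].

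**Theorem 8.**

a) *Let $P\ge1$ be an integer that bounds all processing and setup times. For arbitrary weights, a $(1+\varepsilon)$-approximation for WTT can be computed in $f(t,\varepsilon)\cdot(nP)^{O(t)}\cdot|I|^{O(1)}$ time.*

b) *Let $C$ be an integer such that some schedule has makespan at most $C$. In $f(t,\varepsilon)\cdot W^{O(t^2)}\cdot|I|^{O(1)}$ time, one can compute a schedule of makespan at most $C$ whose weighted tardiness is at most $1+\varepsilon$ times the minimum among all such schedules.*

*Proof.* a) No job completes after time $2nP$, so we may cap the due dates at this value. Round with $g:=1/(3nK)$, and let $Z:=8n^2KP$. Then $Z$ bounds all rounded due dates and completion times. Propositions 3–6 need only $D^*_j\le d_j+Z$, so they remain valid.

At most three top cells are needed to cover $[-\rho,2Z]$. We treat them all as busy, and the rest of the time axis is the final quiet stretch. Only $f(t,K)\cdot Z^{O(t)}$ configurations are reachable in these cells. Instead of using keys, we store the minimum cost for each configuration.

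This yields a deadline vector of cost at most $(1+25/K)\Phi$. The additive term in (1) is now $1/K$, which is at most $T_j/K$ for every tardy job. The approximation ratio is thus at most $(1+25/K)/(1-1/K)\le1+\varepsilon$.

b) Define $\pi^*$, OPT, and $T^*$ with respect to the schedules of makespan at most $C$. To compute $T^*$, use deadlines of the form $\min(d_j+T,C)$.

Add to each configuration the total *unrounded* setup time $S$ of the switches made so far. Forbid switches that raise $S$ above $C$ minus the total unrounded processing time. A dominating configuration must have no larger value of $S$. In a reduced configuration, $S$ must be a sum of at most $n$ unrounded setup times, and $S$ is part of the key.

The number of keys grows by a factor of at most $(n+1)^{t^2}$. The size of $\mathcal C$ grows by a factor of at most $(\lambda_h+2)^{t^2}$, because any two switches of positive length are separated by a tick.

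The moves in Proposition 1 b), the conversion in Proposition 2, and the shortcuts in quiet stretches do not increase the unrounded setup time. Hence the proof of Theorem 7 applies, and the schedule from Proposition 2 has makespan at most $C$ in the original instance. We finish by applying Proposition 1 to the deadlines $\min(\lfloor gD_j\rfloor,C)$. ∎

## 4 Hardness for Two Types

We now show that the scheme cannot be made fully polynomial. We first introduce an auxiliary problem on two stacks and then simulate it by a schedule.

**Definition 5.** A *stack program* is a sequence of instructions $\mathrm{push}(a,h)$, $\mathrm{pop}(a)$, and $\mathrm{test}(\delta)$, where $a\in\{1,2\}$ names a stack and $h\ge1$ and $\delta\ge0$ are integers. Both stacks are empty at the beginning and at the end, and an empty stack is never popped. In a *run*, each $\mathrm{push}(a,h)$ puts either $0$ or $h$ on stack $a$. The run is *accepting* if at each $\mathrm{test}(\delta)$ the numbers on the two stacks sum to exactly $\delta$.

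**Proposition 9.** *It is NP-hard to decide whether a stack program has an accepting run, even if all numbers are given in unary.*

*Proof.* We reduce from Exact Cover [12]. Given sets $S_1,\dots,S_q$ with union $[1,m]$, the question is whether some of them partition $[1,m]$. For $k\in[0,m]$, let $h_i^k:=2+|\{e\in S_i:e>k\}|$, and let $H:=\sum_ih_i^0$.

For $i=1,\dots,q$, the program executes
$$\mathrm{push}(2,h^0_i),\quad\mathrm{push}(1,h^0_i),\quad\mathrm{test}(h^0_1+\dots+h^0_i).$$
The tests force exactly one number of each pair to be nonzero. We call the number on stack 1 the *entry* of $S_i$ and regard $S_i$ as selected if its entry is nonzero. The numbers on stack 2 stay there until the end.

The program continues with phases $k=1,\dots,m$. At the start of phase $k$, the total is $H-k+1$, and the $q$ entries lie on top of some stack $a$. Let $b$ be the other stack. The phase begins with $\mathrm{push}(b,1)$ and $\mathrm{test}(H-k+1)$, which creates a *counter* of value $0$. It then moves the entries to stack $b$ one at a time. If the entry of $S_i$ is on top of stack $a$, it executes
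$$\mathrm{pop}(a),\quad\mathrm{pop}(b),\quad\mathrm{push}(b,h_i^k),\quad\mathrm{push}(b,1),\quad\mathrm{test}(H-k+1).$$

Let the old and new entry be $h_i^{k-1}y$ and $h_i^ky'$, and let the old and new counter be $\gamma$ and $\gamma'$, where $y,y',\gamma,\gamma'\in\{0,1\}$. The test states that $h_i^{k-1}y+\gamma=h_i^ky'+\gamma'$. Both heights are at least two. So the test succeeds exactly if $y'=y$ and $\gamma'=\gamma+(h_i^{k-1}-h_i^k)y$. The counter thus counts the selected sets that contain $k$, and it cannot exceed one.

The phase ends with $\mathrm{pop}(b)$ and $\mathrm{test}(H-k)$, which forces the final counter to be one. After the last phase, the program empties both stacks. Its accepting runs correspond to the exact covers. ∎

**Theorem 10.** *TT is strongly NP-hard. This holds even if there are only two types, $\ell(1,2)=\ell(2,1)$, and all processing times are positive.*

*Proof.* We reduce from the problem of Proposition 9. Intuitively, large blocks of unit jobs dictate when the machine works on which type. Each push is represented by two jobs, one of which must be postponed until the matching pop. The longer job stands for the number $h$ and the shorter one for $0$. The due dates of the blocks bound the sum on the stacks from below, and the tardiness budget bounds it from above.

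Let the program have $N/2$ instructions, among them $\nu\ge1$ pushes. We use *rounds* $1,\dots,N$ and execute the $q$th instruction in round $2q$. Every round $i$ has a type $c_i$. Rounds $2q-1$ and $2q$ both have the type of the stack named in the $q$th instruction, or type 1 if it is a test. Let $z_i$ be the number of type changes in $c_1,\dots,c_i$. Let $\delta_i$ be the tested value if round $i$ executes a test, and $\delta_i:=0$ otherwise.

For a push $\alpha$, let $h_\alpha$ be its height, $r_\alpha$ its round, and $\kappa_\alpha$ the round of the matching pop. We call $\alpha$ *alive* in round $i$ if $r_\alpha\le i<\kappa_\alpha$. Let $m_i$ be the number of pushes alive in round $i$, and let $n_\alpha$ be the number of test rounds in which $\alpha$ is alive. Set
$$\eta:=\sum_\alpha h_\alpha+\sum_i\delta_i,\qquad\beta_\alpha:=(\eta+1)(N^2+N-r_\alpha),\qquad\Delta_i:=\delta_i+\sum_{\alpha\text{ alive in }i}\beta_\alpha.$$

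Each push $\alpha$ has two *choice jobs* $\alpha^0$ and $\alpha^1$ of type $c_{r_\alpha}$. Their *sizes* are $\beta_\alpha$ and $\beta_\alpha+h_\alpha$. Every size is at least $(\eta+1)N^2$ and less than $(\eta+1)(N^2+N)$. Let $\sigma_i$ be the total size of the choice jobs with $r_\alpha\le i$, let $\sigma:=\sigma_N$, and let $G_i:=\sigma_i-\Delta_i$. Then $|G_i|\le\sigma$. We define
$$U:=64N^3\sigma(\eta N+1),\qquad s:=2\sigma U,\qquad Y:=s(\eta N+1),\qquad L:=8NY.$$
Note that $U^2=4N^2L$.

The instance is as follows.

- Both setup times equal $s$.
- The processing time of a choice job is $U$ times its size.
- A choice job $j$ of push $\alpha$ has due date $(r_\alpha-1)L+Y-e_j$, where $e_{\alpha^0}:=0$ and $e_{\alpha^1}:=s\,h_\alpha n_\alpha\le Y-s$.
- Let $F_0:=0$ and $F_i:=iL-z_is-UG_i$. *Block $i$* consists of $F_i-F_{i-1}$ jobs of type $c_i$ with processing time one and due date $iL$.

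Since $|F_i-iL|\le Ns\le L/8$, every block has at least $3L/4$ jobs. The number of jobs and all numbers are polynomially bounded. We claim that the program has an accepting run if and only if some schedule has total tardiness at most
$$\Theta:=L\sum_im_i-\nu Y+s\sum_i\delta_i+s.$$
Observe that $s\sum_i\delta_i+s\le Y$, and thus $\Theta\le LN^2+Y<U^2/2$.

For any run, let $V_i$ be the sum on the stacks after round $i$. Call $\alpha^1$ *kept* if the run pushes $h_\alpha$, and call $\alpha^0$ kept otherwise. Double counting gives
$$\sum_\alpha(\kappa_\alpha-r_\alpha)=\sum_im_i\qquad\text{and}\qquad\sum_{j\text{ kept}}e_j=s\sum_{\text{test rounds }i}V_i.\tag{3}$$

$(\Rightarrow)$ Given an accepting run, we schedule the rounds in order. If round $i$ executes a push, it begins with the job of that push that is not kept. If it executes a pop, it begins with the kept job of the matching push. Every round $i$ then processes block $i$.

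Since $V_i\ge\delta_i$, the choice jobs in rounds $1,\dots,i$ have total size at most $G_i$. Round $i$ therefore ends by time $F_i+z_is+UG_i=iL$, so all block jobs are on time.

No setup precedes an even round. A choice job $j$ in round $i$ thus completes by time $(i-1)L+p_j$. All choice jobs together have processing time $s/2$, so those that are not kept are on time. The kept job $j$ of $\alpha$ has tardiness at most $(\kappa_\alpha-r_\alpha)L-Y+e_j+p_j$. By (3), the total tardiness is at most $\Theta$.

$(\Leftarrow)$ Consider a schedule of total tardiness at most $\Theta$. We say that a job *ends in round $i$* if its completion time lies in $[(i-1)L+1,iL]$. Let $H_i$ be the set of choice jobs with $r_\alpha\le i$ that complete after time $iL$.

**Claim 1.** *The jobs in $H_i$ have total size at least $\Delta_i$. If $i$ is even, then every job that ends in round $i$ has type $c_i$.*

*Proof.* Fewer than $U$ jobs of blocks $1,\dots,i$ complete after time $iL$. Otherwise, their tardiness would sum to at least $1+\dots+U>\Theta$.

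Applying this to $i-1$ shows that at most $(i-1)L-F_{i-1}+U\le L/4$ jobs of block $i$ are complete at time $(i-1)L$. At time $iL$, more than $3L/4-U>L/4$ of them are complete. So for each $i$, some job $b_i$ of block $i$ ends in round $i$. In particular, at least $z_i$ setups precede $b_i$.

Suppose that $y\geq z_i$ setups and choice jobs of total size $X$ are complete at time $iL$. Then $(F_i-U)+ys+UX<iL$, that is,
$$(y-z_i)s+UX<U(G_i+1)\le s.$$
Hence $y=z_i$ and $X\le G_i$. The latter shows that $H_i$ has total size at least $\sigma_i-G_i=\Delta_i$.

If $i$ is even, then $z_i=z_{i-1}$. All setups that are complete at time $iL$ therefore precede $b_{i-1}$, which has type $c_{i-1}=c_i$. This proves the second statement. ◆

A choice job $j$ of push $\alpha$ that lies in exactly $k\ge1$ of the sets $H_i$ completes after time $(r_\alpha+k-1)L$. Thus
$$T_j>kL-Y+e_j.\tag{4}$$

**Claim 2.** *We have $|H_i|=m_i$ for all $i$.*

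*Proof.* Since $m_i\le N$, any set of fewer than $m_i$ choice jobs has total size less than $m_i(\eta+1)N^2\le\Delta_i$. So $|H_i|\ge m_i$ by Claim 1. If one of these inequalities were strict, then (4) would give total tardiness at least $L\sum_im_i+L-2\nu Y$. This exceeds $\Theta$, because $L>(\nu+1)Y$. ◆

**Claim 3.** *Each push $\alpha$ has one job that lies in exactly the sets $H_i$ with $r_\alpha\le i<\kappa_\alpha$. Its other job lies in no set $H_i$.*

*Proof.* We show by induction that $H_i$ contains one job of each push that is alive in round $i$, and no other job. This suffices, since a job that has left these sets never returns. We start with $H_0=\emptyset$. If round $i$ executes neither a push nor a pop, then $H_i\subseteq H_{i-1}$, and equality holds by Claim 2.

Now suppose that round $i$ executes the push $\alpha$ or its matching pop. By Claim 2, $H_i$ arises by deleting exactly one job from $H_{i-1}\cup\{\alpha^0,\alpha^1\}$ in the first case, and from $H_{i-1}$ in the second. We must show that the deleted job belongs to $\alpha$.

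Assume that it belongs to $\alpha'\ne\alpha$. It then ends in round $i$, so it has type $c_i$ by Claim 1. Hence $\alpha'$ lies below $\alpha$ on the same stack. This gives $r_{\alpha'}<r_\alpha$ and $\beta_{\alpha'}\ge\beta_\alpha+\eta+1$. In both cases, the total size of $H_i$ is at most
$$\sum_{\alpha''\text{ alive in }i}\beta_{\alpha''}+\beta_\alpha-\beta_{\alpha'}+\eta<\Delta_i,$$
which contradicts Claim 1. ◆

Consider the run whose kept jobs are those that occur in the sets $H_i$. By Claim 1, it satisfies $V_i\ge\delta_i$ for all $i$. By Claim 3, (3), and (4), the total tardiness is greater than
$$L\sum_im_i-\nu Y+s\sum_{\text{test rounds }i}V_i.$$
Comparing this with $\Theta$ shows that the last sum is less than $\sum_i\delta_i+1$. Hence $V_i=\delta_i$ in every test round, and the run is accepting. ∎

## 5 Consequences for Local Search

The window problem of [5] has the following version for total tardiness.

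> **Window LS TT**
> **Input:** An instance of TT, a schedule $\pi$, and an integer $k$.
> **Task:** Find a schedule of smaller total tardiness that differs from $\pi$ only within $k$ consecutive positions, or report that there is none.

**Corollary 11.** *Unless P = NP, the following hold.*

a) *TT with two types has neither a pseudo-polynomial algorithm nor an FPTAS.*

b) *There is no function $f$ such that Window LS TT can be solved in $k^{f(t)}$ times a polynomial in the unary size of the input.*

*Proof.* In the instances of Theorem 10, all numbers and the total tardiness of every schedule are polynomially bounded integers. This implies a). For b), set $k=n$, so that every schedule is a neighbor of $\pi$. Polynomially many improvements then lead to an optimal schedule. For $t=2$, each of them would take polynomial time. ∎

With one type, the order inside a window does not affect the other jobs, so Lawler's algorithm solves Window LS TT in pseudo-polynomial time. For unary input, the hardness thus begins at exactly two types.

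On the positive side, Theorem 7 gives an approximate substitute for local search in any neighborhood. For fixed $t$ and $\varepsilon$ and polynomially bounded weights, it takes polynomial time to either improve a given schedule or certify that its value is within a factor $1+\varepsilon$ of the global optimum.

## 6 Conclusion

For every constant number of product types, total tardiness with setup times obeying the triangle inequality has an efficient approximation scheme. Pseudo-polynomial solvability, in contrast, is lost as soon as there is a second type, unless P = NP.

Two questions remain. First, our scheme does not run in polynomial time when both the weights and the times are exponentially large. Does WTT have a polynomial-time approximation scheme for fixed $t$ in this case too? Second, our function $f$ is doubly exponential in a polynomial of $1/\varepsilon$, so the algorithm is not practical. Can this dependence be made singly exponential? Proposition 6 a) holds for arbitrary lists of plans, so short lists derived from a current schedule might also give a useful large neighborhood for hill climbing.

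## References

[1] A. Allahverdi. The third comprehensive survey on scheduling problems with setup times/costs. *European Journal of Operational Research* 246:345–378, 2015.

[2] A. Antoniadis, R. Hoeksma, J. Meißner, J. Verschae, and A. Wiese. A QPTAS for the general scheduling problem with identical release dates. In *Proc. ICALP*, 2017.

[3] A. Armbruster, L. Rohwedder, and A. Wiese. A PTAS for minimizing weighted flow time on a single machine. In *Proc. STOC*, 2023.

[4] A. Armbruster, L. Rohwedder, and A. Wiese. A $(2+\varepsilon)$-approximation algorithm for the general scheduling problem in quasipolynomial time. arXiv:2511.16536, 2025.

[5] K. Balzereit, N. Grüttemeier, N. Morawietz, D. Reinhardt, S. Windmann, and P. Wolf. Scalable neighborhood local search for single-machine scheduling with family setup times. arXiv:2409.00771, 2024.

[6] N. Bansal and K. Pruhs. The geometry of scheduling. *SIAM Journal on Computing* 43:1684–1698, 2014.

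[7] P. Baptiste and A. Jouglet. On minimizing total tardiness in a serial batching problem. *RAIRO Operations Research* 35:107–115, 2001.

[8] J. Bruno and P. Downey. Complexity of task sequencing with deadlines, set-up times and changeover costs. *SIAM Journal on Computing* 7:393–404, 1978.

[9] T. C. E. Cheng, C. T. Ng, and J. J. Yuan. The single machine batching problem with family setup times to minimize maximum lateness is strongly NP-hard. *Journal of Scheduling* 6:483–490, 2003.

[10] M. Cheung, J. Mestre, D. B. Shmoys, and J. Verschae. A primal-dual approximation algorithm for min-sum single-machine scheduling problems. *SIAM Journal on Discrete Mathematics* 31:825–838, 2017.

[11] J. Du and J. Y.-T. Leung. Minimizing total tardiness on one machine is NP-hard. *Mathematics of Operations Research* 15:483–495, 1990.

[12] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

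[13] E. L. Lawler. A "pseudopolynomial" algorithm for sequencing jobs to minimize total tardiness. *Annals of Discrete Mathematics* 1:331–342, 1977.

[14] E. L. Lawler. A fully polynomial approximation scheme for the total tardiness problem. *Operations Research Letters* 1:207–208, 1982.

[15] C. L. Monma and C. N. Potts. On the complexity of scheduling with batch setup times. *Operations Research* 37:798–804, 1989.

[16] C. N. Potts and M. Y. Kovalyov. Scheduling with batching: a review. *European Journal of Operational Research* 120:228–249, 2000.

[17] L. Rohwedder and A. Wiese. A $(2+\varepsilon)$-approximation algorithm for preemptive weighted flow time on a single machine. In *Proc. STOC*, 2021.
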